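# The Price of a Shared Clock in Multiscale Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic learners solve a zero-sum game at rate $\sigma_{\max}/t$, where $\sigma_{\max}$ bounds all payoffs. For games in which each action has its own known scale and the saddle point is unique, Pérez-Ortiz and Koolen conjectured that their algorithm MUSCADA converges at rate $\sigma_{\rm real}/t$, where $\sigma_{\rm real}$ is the largest scale used at the saddle point. We show that its worst-case asymptotic rate is instead $\sigma_{\rm real}^2/(\sigma_{\min}t)$, up to logarithmic factors in the scale ratio and the prior weights. The dependence on $\sigma_{\max}$ does disappear, but the conjecture fails by a polynomial factor. The lower bound uses a $3\times6$ game and covers a whole class of tunings. Its cause is the variance clock that all actions of a player share: with one clock per action, the conjectured rate holds together with multiscale worst-case regret.

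## 1 Introduction

A saddle point of a matrix $A$ can be found by letting two online learners play against each other. In round $t$ they choose distributions $p_t$ over the rows and $q_t$ over the columns, and they observe the loss vectors $Aq_t$ and $-A^\top p_t$. The averages $\bar p_t,\bar q_t$ of their plays are judged by
$$\operatorname{gap}(p,q)=\max_j p^\top Ae_j-\min_i e_i^\top Aq .$$
Optimistic learners make the gap decay as $1/t$, so the quantity of interest is
$$\mathcal G=\limsup_{t\to\infty}\ t\cdot\operatorname{gap}(\bar p_t,\bar q_t).$$

**Multiscale games.** Suppose the players are given positive scales with $|A_{ij}|\le\min\{\sigma_i^{\rm row},\sigma_j^{\rm col}\}$. Assume that each has at least two actions and that the saddle point $(p_*,q_*)$ is unique. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme scales over both players, and let $\sigma_{\rm real}$ be the largest scale in the supports of $p_*$ and $q_*$.

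Pérez-Ortiz and Koolen [2022] introduced MUSCADA, whose regret against an action of scale $\sigma_k$ is roughly $\sigma_k\sqrt{v_t}$. Here $v_t$ is a variance-like measure of time common to all actions, which we call the *clock*. For their Tuning 3 they obtain a gap of $O(\sigma_{\rm real}/\sqrt t)$, and with optimism $O(\sigma_{\max}/t)$ in the same-scale case. Their Conjecture A.4, supported by an experiment, is that optimistic MUSCADA with Tuning 3 has $\mathcal G=O(\sigma_{\rm real})$.

**Results.** We determine the worst case of $\mathcal G$ up to logarithms. The factor $\Gamma$ below is defined in Section 2. For uniform priors on at most $K$ actions it satisfies $\Gamma\le8\ln(K\sigma_{\rm real}/\sigma_{\min})$.

**Theorem 1.1.** *In a multiscale game with a unique saddle point, let both players run optimistic MUSCADA with Tuning 3 and priors of full support. Then $\mathcal G\le C\,\Gamma\,\sigma_{\rm real}^2/\sigma_{\min}$ for an absolute constant $C$.*

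Our main result is that the extra factor $\sigma_{\rm real}/\sigma_{\min}$ occurs.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for every sufficiently large $S$, optimistic MUSCADA with Tuning 3 and uniform priors has*
$$\mathcal G\ge S^2/(\ln S)^C$$
*in each of two games with a unique saddle point, $\sigma_{\min}=1$ and $\sigma_{\rm real}=S$:*

1. *a $3\times6$ game with entries in $[-1,1]$, row scales $(1,1,S)$ and column scales $1$;*
2. *a $4\times7$ game in which every scale equals the largest absolute entry of its row or column.*

The conjecture is therefore false, even if its constant may depend on the number of actions, on the priors, and polylogarithmically on $\sigma_{\rm real}/\sigma_{\min}$. In the first game, declaring every scale to be $S$ gives $\mathcal G=O(S)$ by Theorem 1.1. More accurate scale information thus slows the algorithm by a factor of almost $S$. The second game shows that loose scales are not the cause, and Theorem 4.2 extends the first to a class of tunings. The cause is the sharing of the clock.

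**Proposition 1.3.** *In the setting of Theorem 1.1, give each action a private clock, as defined in Section 2. Then $\mathcal G\le C\,\Gamma\,\sigma_{\rm real}$. Against arbitrary losses within the given scales, each learner has regret at most $C\sigma_k(\gamma_k+\sqrt{(\gamma_k+\Gamma)t})$ to action $k$, with $\gamma_k$ as in (3).*

**Related work.** Multiscale regret bounds are due to Foster et al. [2017] and Bubeck et al. [2019], and were refined by Chen et al. [2021]. Fast rates through optimism go back to Rakhlin and Sridharan [2013] and Syrgkanis et al. [2015]. Hsieh et al. [2021] and Tsuchiya et al. [2026] obtain them with adaptive learning rates. The latter need no knowledge of the scale, and their bound involves the range of the whole matrix. Our upper bounds follow this line of argument, including the use of nonnegative social regret to bound path lengths [Anagnostides et al., 2022]. Private clocks produce the correction term of Steinhardt and Liang [2014] and Chen et al. [2021].

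The lower bound views regularized learning as an oscillator [Mertikopoulos et al., 2018, Bailey and Piliouras, 2019] from which optimism removes energy [Lazarsfeld et al., 2026]. The slow examples in that last work and in Cai et al. [2024] concern individual iterates. Here it is the average that is slow, because the algorithm's own adaptation puts energy back.

**Outline.** Section 2 recalls the algorithm, Section 3 treats the upper bounds, and Section 4 constructs the example. Proofs are in the appendices.

### 1.1 Notation

We write $\Delta f_t=f_t-f_{t-1}$. Operations on vectors are componentwise. A learner with weights $w_t$ and losses $|\ell_{t,k}|\le\sigma_k$ has cumulative loss vector $L_t=\sum_{s\le t}\ell_s$ and regret vector $R_t=\sum_{s\le t}\langle w_s,\ell_s\rangle-L_t$. Its own smallest scale is $\sigma_0$. We set $\ell_0=0$ and $\delta_t=\ell_t-\ell_{t-1}$.

## 2 Optimistic MUSCADA

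A *tuning* consists of numbers $u_k>0$ and continuous nonincreasing functions $0<\eta_k(v)\le1/(4\sigma_k)$. With $d(a,b)=a\ln(a/b)-a+b$, define
$$D_\eta(w,u)=\sum_k\frac{d(w_k,u_k)}{\eta_k},\qquad \Phi(X,\eta)=\max_w\ \langle w,X\rangle-D_\eta(w,u),$$
where $w$ ranges over probability vectors. The learner keeps a clock $v_t$, learning rates $\eta_{t,k}=\eta_k(v_t)$ and corrections $\mu_t$, with
$$v_0=0,\qquad\mu_0=0,\qquad\Delta\mu_{t,k}=4\sigma_k^2\eta_{t-1,k}\Delta v_t .$$
Write $\psi_t(w)=\langle w,\mu_t\rangle+D_{\eta_t}(w,u)$, which is nondecreasing in $t$. In round $t$ the learner plays
$$w_t=\arg\min_w\ \langle w,L_{t-1}+\ell_{t-1}\rangle+\psi_{t-1}(w).\tag{1}$$
With $R_t^\circ=R_{t-1}+\langle w_t,\ell_{t-1}\rangle-\ell_{t-1}$, it then chooses $\Delta v_t\ge0$ so that
$$\Phi(R_t-\mu_t,\eta_{t-1})-\Phi(R_t^\circ-\mu_{t-1},\eta_{t-1})=0.\tag{2}$$
Its potential is $\Phi_t=\Phi(R_t-\mu_t,\eta_t)$.

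**Tuning 3.** For a prior $\pi$, take
$$u_k=\pi_k\frac{\sigma_0}{\sigma_k},\qquad\gamma_k=8\ln\frac1{u_k},\qquad\eta_k(v)=\frac{h(v/\gamma_k)}{4\sigma_k},\qquad h(x)=\frac{x+2}{2(1+x)^{3/2}}.\tag{3}$$
These are the constants of Pérez-Ortiz and Koolen [2022, Figure 6] after the doubling of scales that their Appendices C.1 and D prescribe for optimism. We let $\Gamma$ be the maximum of $1$, the numbers $\gamma_k$ on the supports of $p_*$ and $q_*$, and the numbers $1/\gamma_k$ over all actions.

**Private clocks.** The variant in Proposition 1.3 drops (2). In the definitions of $\eta_{t,k}$ and $\mu_{t,k}$ it replaces $v_t$ by
$$v_{t,k}=\sum_{s\le t}\frac{\delta_{s,k}^2}{4\sigma_k^2}.$$

## 3 Upper Bounds

Give each player the norm $\|z\|=\sum_k\sqrt{\sigma_k}|z_k|$. Set $p_0=0$, $q_0=0$ and
$$Q_t=\sum_{s\le t}\left(\|\Delta p_s\|^2+\|\Delta q_s\|^2\right).$$

**Lemma 3.1.** *With Tuning 3 and either kind of clock, all distributions $p,q$ satisfy*
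$$\langle p,R_t^{\rm row}\rangle+\langle q,R_t^{\rm col}\rangle+Q_t\le\psi_t^{\rm row}(p)+\psi_t^{\rm col}(q)+14\sigma_{\rm real}.\tag{4}$$

A private clock is at most $Q_t/\sigma_k$, whereas a shared clock is only bounded by $Q_t/\sigma_{\min}$. This accounts for the difference between Theorem 1.1 and Proposition 1.3, both proved in Appendix B.

## 4 A Game That Keeps the Clock Running

The lower bound uses only the orders of magnitude in (3).

**Definition 4.1.** Let $\Lambda\ge2$. A tuning is *$\Lambda$-admissible* if actions of equal scale have the same $u_k$ and $\eta_k$, each $\eta_k$ is continuously differentiable, and for all $k$ and $v\ge0$,
$$e^{-\Lambda}\le u_k\le\Lambda\frac{\sigma_0}{\sigma_k},\qquad\frac1\Lambda\le\sigma_k\eta_k(v)\sqrt{1+v}\le\Lambda,\qquad-\frac{\eta_k'(v)}{\eta_k(v)}\le\frac\Lambda{1+v}.$$

For a fixed number of actions, the first two conditions keep the regret bound $\psi_t(e_k)$ within a power of $\Lambda$ of $\sigma_k\sqrt{1+v_t}$. The third excludes abrupt drops in the learning rates.

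**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $S\ge\Lambda^C$, and fix $\Lambda$-admissible tunings for three rows of scales $(1,1,S)$ and six columns of scale $1$. Then some matrix in $[-1,1]^{3\times6}$ has a unique saddle point, $\sigma_{\rm real}=S$, and $\mathcal G\ge S^2/\Lambda^C$.*

**Example 4.3.** For a sufficiently large absolute constant $c$, put
$$\varepsilon=\Lambda^{-c},\qquad\beta=\varepsilon^2,\qquad b=\varepsilon^3,\qquad V=\varepsilon^{20}S^2,$$
and assume $S\ge\varepsilon^{-11}$. The rows are $+$ and $-$, of scale $1$, and $B$, of scale $S$. The columns are the pairs $(j,j')\in\{-1,0,1\}\times\{-1,1\}$, all of scale $1$. Define
$$A_{\pm,(j,j')}=\varepsilon j\pm\big(b\mathbf 1\{j=0\}+\beta j'\big),\qquad A_{B,(j,j')}=-(1-\varepsilon)j.\tag{5}$$
A small perturbation, given in Appendix D, makes the saddle point unique.

Informally, row $B$ and the coordinate $j$ chase each other around a slow cycle. Whenever the column player changes the sign of $j$, it briefly plays $j=0$. This gives the rows $\pm$ a small unpredicted loss, after which the coordinate $j'$ brings them back into balance.

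Once per cycle, this happens while $B$ has weight at most about $1/S$. The row clock then advances by roughly a constant, up to powers of $\Lambda$. This raises the correction of $B$ by about $S/\sqrt{v_t}$, which pushes $B$ further below its equilibrium weight and feeds the cycle. Optimism removes only a constant amount of energy per cycle. The oscillation therefore persists until $v_t$ is about $S^2$. By then the correction of $B$ is also about $S^2$, and it leaves a permanent bias in the cumulative losses.

The next proposition makes this precise. To cover both games in Theorem 1.2, it allows each player to replace (2) by
$$\Phi(R_t-\mu_t,\eta_{t-1})-\Phi(R_t^\circ-\mu_{t-1},\eta_{t-1})=\chi\big(e^{-v_{t-1}/4}-e^{-v_t/4}\big)\tag{6}$$
for a constant $\chi\in[0,1]$ of its own. MUSCADA itself has $\chi=0$.

**Proposition 4.4.** *In Example 4.3, with $\Lambda$-admissible tunings and clocks given by (6), the row clock eventually exceeds $V$.*

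## 5 Discussion

**Sharing a clock.** Letting the observed variance set a common learning rate works well on a single scale [De Rooij et al., 2014]. With several scales, variance created by small actions is charged to large ones, and in a game this charge can create more variance. Private clocks break the loop. We do not claim that they preserve the stochastic luckiness guarantees of MUSCADA.

**Scope.** The lower bounds hold along infinitely many rounds and need large $S$. We have not optimized their logarithmic factors. They concern MUSCADA, and Proposition 1.3 shows that they cannot extend to all multiscale learners. Tunings 1 and 2 are not covered, since they start every learning rate at order $1/\sigma_{\max}$.

**Open problem.** The saddle point of our example gives $B$ only polylogarithmically small weight, and the matrix depends on $S$. Is there a single matrix for which $\mathcal G=S^{2-o(1)}$ as the declared scale $S$ of one row grows?

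## A Algorithm Analysis

### A.1 The clock and the potential

We use the following form of Lemmas F.6 and F.7 of Pérez-Ortiz and Koolen [2022]. The maximizer in $\Phi(X,\eta)$ is $w_k=u_ke^{\eta_k(X_k+\lambda)}$, where $\lambda$ normalizes. With $\varphi(s)=e^s-1-s$,
$$\Phi(X+z,\eta)-\Phi(X,\eta)=\langle w,z\rangle+\min_\lambda\sum_k\frac{w_k}{\eta_k}\varphi\big(\eta_k(\lambda+z_k)\big),\tag{7}$$
and the maximizer at $X+z$ is $w_ke^{\eta_k(\lambda+z_k)}$ for the minimizing $\lambda$. Omitting time indices, the left side of (6) is therefore
$$\min_\lambda\sum_k\frac{w_k}{\eta_k}\Big[\varphi\big(\eta_k(\lambda-\delta_k-\Delta\mu_k)\big)-\eta_k\Delta\mu_k\Big].\tag{8}$$
Similarly,
$$\Phi_{t-1}-\Phi(R_t^\circ-\mu_{t-1},\eta_{t-1})=\min_\lambda\sum_k\frac{w_{t,k}}{\eta_{t-1,k}}\varphi\big(\eta_{t-1,k}(\ell_{t-1,k}-\lambda)\big)\ge0.\tag{9}$$

**Lemma A.1.** *Equation (6) has a unique solution. It satisfies $0\le\Delta v_t\le\max_k\delta_{t,k}^2/(4\sigma_k^2)\le1$, and $\Phi_t\le\chi$. With private clocks, $\Phi_t\le0$.*

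*Proof.* The left side of (6) is continuous and strictly decreasing in $\Delta v_t$, and it is nonnegative at $0$ by (8). The right side is nondecreasing and vanishes at $0$.

If $\Delta\mu_k\ge\eta_k\delta_k^2$ for all $k$, then every summand of (8) is nonpositive at $\lambda=0$, because $e^{s-s^2}\le1+s$ for $|s|\le1/2$. This bounds $\Delta v_t$, and it makes (8) nonpositive for private clocks.

Finally, $\Phi_0\le0$, and lowering $\eta$ lowers $\Phi$. By (9), $\Delta\Phi_t$ is at most (8). Sum over rounds. ∎

### A.2 Tuning 3

**Lemma A.2.** *With Tuning 3, and reading $v_{t,k}=v_t$ for a shared clock,*
$$\psi_t(e_k)\le\sigma_k\big(1+\gamma_k+2\sqrt{\gamma_kv_{t,k}}\big)+8\sigma_0\sum_j\pi_j\sqrt{1+v_{t,j}/\gamma_j}.$$

*Proof.* The function $h$ satisfies
$$\frac1{2\sqrt{1+x}}\le h(x)\le\frac1{\sqrt{1+x}},\qquad0<-\frac{h'(x)}{h(x)}\le\frac1{1+x},\qquad\int_0^xh=\frac x{\sqrt{1+x}}.\tag{10}$$
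Clock increments are at most $1$, so comparison with the integral gives $\mu_{t,k}\le\sigma_k(1+\sqrt{\gamma_kv_{t,k}})$. Also,
$$D_{\eta_t}(e_k,u)\le\frac{\gamma_k}{8\eta_{t,k}}+\sum_j\frac{u_j}{\eta_{t,j}}.$$
Insert the lower bound on $h$. ∎

## B Upper Bounds, Proofs of Theorem 1.1 and Proposition 1.3

*Proof of Lemma 3.1.* Since $|A_{ij}|\le(\sigma_i^{\rm row}\sigma_j^{\rm col})^{1/2}$, we have $|z^\top Az'|\le\|z\|\|z'\|$. The standard inequality $d(a,b)\ge3(a-b)^2/(2a+4b)$, together with Cauchy–Schwarz and $1/\eta_k\ge4\sigma_k$, gives $D_\eta(w,w')\ge2\|w-w'\|^2$ for probability vectors.

For the row player let $F_s(p)=\langle p,L_s\rangle+\psi_s(p)$. The minimizer in (1) is interior and $\psi_s\ge\psi_{s-1}$, so
$$\begin{aligned}F_s(p)-F_{s-1}(p_s)&\ge\langle p_s,\ell_s\rangle+\langle p-p_s,A\Delta q_s\rangle+D_{\eta_{s-1}}(p,p_s)\\&\ge\langle p_s,\ell_s\rangle+\tfrac32\|p-p_s\|^2-\tfrac12\|\Delta q_s\|^2.\end{aligned}$$
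Use this at $p_{s+1}$ for $s<t$ and at the comparator for $s=t$. Because $d(a,b)\ge a-(e-1)b$,
$$F_0(p_1)\ge4\langle p_1,\sigma\rangle-7\sigma_0\ge4\|p_1\|^2-7\sigma_{\rm real}.$$
Summing gives
$$\langle p,R_t^{\rm row}\rangle\le\psi_t^{\rm row}(p)+7\sigma_{\rm real}+\sum_{s\le t}\left(\tfrac12\|\Delta q_s\|^2-\tfrac32\|\Delta p_s\|^2\right).$$
Add the corresponding inequality for the column player. ∎

*Proof of Theorem 1.1 and Proposition 1.3.* The row player has $\delta_{t,k}^2\le\sigma_k\|\Delta q_t\|^2$, and the column player has the symmetric bound. Hence shared clocks are at most $Q_t/(4\sigma_{\min})$ by Lemma A.1, and private clocks are at most $Q_t/(4\sigma_k)$.

Put $\Theta=\sigma_{\rm real}^2/\sigma_{\min}$ in the first case and $\Theta=\sigma_{\rm real}$ in the second. Let $p,q$ be carried by the supports of $p_*,q_*$. By Lemma A.2 and convexity, the right side of (4) is $O(\Gamma\Theta+\sqrt{\Gamma\Theta Q_t})$.

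At $(p_*,q_*)$ the two regrets sum to $\sum_s(p_s^\top Aq_*-p_*^\top Aq_s)\ge0$. Thus $Q_t=O(\Gamma\Theta)$, and
$$R_{t,i}^{\rm row}+R_{t,j}^{\rm col}\le C\,\Gamma\Theta\quad\text{for all $i,j$ in the supports.}$$

Now $t\cdot\operatorname{gap}(\bar p_t,\bar q_t)=\max_{i,j}(R_{t,i}^{\rm row}+R_{t,j}^{\rm col})$. All clocks are bounded, so (4) shows that the gap tends to zero. By uniqueness, the averages converge to $(p_*,q_*)$.

Every matrix game has a saddle point that gives positive weight to all pure best responses to it [Goldman and Tucker, 1956], and here this must be $(p_*,q_*)$. For large $t$, the maximum over $i,j$ is therefore attained in the supports. This proves both bounds on $\mathcal G$.

With private clocks and arbitrary losses, $\Phi_t\le0$ gives $R_{t,k}\le\psi_t(e_k)$. Apply Lemma A.2 with $v_{t,k}\le t$. ∎

## C Growth of the Clock, Proof of Proposition 4.4

From here on, $f\lesssim g$ means $f\le\Lambda^{C}g$ for an absolute constant $C$ that does not depend on $c$ or on the round. We write $f\asymp g$ if this holds in both directions, and $f\ll g$ if $f\lesssim\varepsilon g$. Only finitely many such constants occur, and $c$ is chosen last so that $\varepsilon$ outweighs all of them.

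Admissibility and $\Delta v_t\le1$ give $|\ln u_k|\lesssim1$, $\ln S\lesssim1$, and, for either player,
$$\eta_{t,k}\asymp\frac1{\sigma_k\sqrt{1+v_t}},\qquad\frac{\sigma_kv_t}{\sqrt{1+v_t}}\lesssim\mu_{t,k}\lesssim\sigma_k\sqrt{1+v_t},\tag{11}$$
$$\Delta\frac1{\eta_{t,k}}\lesssim\Delta\mu_{t,k},\qquad\ln\frac{\eta_{t-1,k}}{\eta_{t,k}}\lesssim\frac{\Delta v_t}{1+v_{t-1}}.\tag{12}$$

### C.1 Coordinates

Let $v_t$ be the row clock, let $v_t^{\rm col}$ be the column clock, and put $u=u_B$. The learning rates used in round $t$ are $\theta_t$ for the rows $\pm$, $\kappa_t$ for $B$, and $\zeta_t$ for the columns. Note that $u\lesssim1/S$ and $\kappa_t\asymp\theta_t/S$. Define
$$x_t=p_{t,B},\quad m_t=p_{t,+}-p_{t,-},\quad y_t=\mathbf E_{q_t}[j],\quad r_t=q_t\{j=0\},\quad g_t=br_t+\beta\,\mathbf E_{q_t}[j'].$$
The losses of the rows $\pm$ and $B$ are $\varepsilon y_t\pm g_t$ and $-(1-\varepsilon)y_t$. The gain of column $(j,j')$ is
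$$j(\varepsilon-x_t)+m_t\big(b\mathbf 1\{j=0\}+\beta j'\big).$$

Let $X_t,M_t,Y_t,G_t$ be the partial sums of $\varepsilon-x_t$, $m_t$, $y_t$, $g_t$. These sums and their increments are zero at nonpositive times. Put $\tilde G_t=2G_{t-1}-G_{t-2}$, and define $\tilde X_t,\tilde M_t$ likewise. The form of the weights gives
$$m_t=-(1-x_t)\tanh(\theta_t\tilde G_t),\qquad g_t=br_t+\beta\tanh(\zeta_t\beta\tilde M_t).\tag{13}$$
Under $q_t$, the values $j=-1,0,1$ have probabilities proportional to
$$e^{-\zeta_t\tilde X_t},\qquad e^{\zeta_tb\tilde M_t},\qquad e^{\zeta_t\tilde X_t}.\tag{14}$$

The energy dissipated so far is $W_t=-\Phi_t^{\rm row}-\Phi_t^{\rm col}$. Lemma A.1 gives $W_t\ge-2$. Call round $t$ *regular* if
$$v_{t-1}\le V,\quad v_{t-1}^{\rm col}\le1,\quad x_t\le\tfrac14,\quad|\tilde G_t|\le1,\quad\beta|\tilde M_t|\le1,\quad W_{t-1}\le\varepsilon(\mu_{t-1,B}+S).$$

Round 1 is regular. Indeed, $W_0\lesssim1$, and the row player's normalizer satisfies $u_+e^{\theta_1\lambda}\le1$. Hence $\lambda\lesssim1$ and $x_1\le2u$.

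In Sections C.2–C.5 we assume that **rounds $1,\dots,T$ are regular and $v_T\le V$**, and we show that round $T+1$ is regular. Unless stated otherwise, $t\le T$. By (13) and (14), regularity implies
$$p_{t,\pm}\ge\tfrac14,\qquad\zeta_t\asymp1,\qquad r_t\asymp e^{-\zeta_t|X_{t-1}|},\qquad\operatorname{var}_{q_t}(j)\lesssim r_t.\tag{15}$$
For the last bound, the less likely of $j=\pm1$ has probability at most $2r_t$.

### C.2 One round

**Lemma C.1.** *We have*
$$\Delta v_t\lesssim(\Delta g_t)^2+S^{-2},\qquad x_t\Delta\mu_{t,B}\lesssim\theta_t(\Delta g_t)^2+\kappa_t.$$
*If $x_t\le e^3u$, then also $\Delta v_t\gtrsim(\Delta g_t)^2$.*

*Proof.* By (6) and (8),
$$\langle p_t,\Delta\mu_t\rangle+\chi\big(e^{-v_{t-1}/4}-e^{-v_t/4}\big)=\min_\lambda\sum_k\frac{p_{t,k}}{\eta_k}\varphi\big(\eta_k(\lambda-\delta_k-\Delta\mu_k)\big).\tag{16}$$
Take $\lambda=\varepsilon\Delta y_t$, so that $\lambda-\delta_\pm=\mp\Delta g_t$ and $\lambda-\delta_B=\Delta y_t$. We have $\varphi(s)\le s^2$ for $s\le1$, and $\eta_k\Delta\mu_k\le1/4$. The right side of (16) is thus at most $2\theta_t(\Delta g_t)^2+8x_t\kappa_t+\frac12\langle p_t,\Delta\mu_t\rangle$. It follows that
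$$4\big((1-x_t)\theta_t+x_t\kappa_tS^2\big)\Delta v_t=\langle p_t,\Delta\mu_t\rangle\le4\theta_t(\Delta g_t)^2+16x_t\kappa_t,$$
which gives both upper bounds.

For any $\lambda$, the arguments of $\varphi$ for the rows $\pm$ differ by $2\theta_t|\Delta g_t|$. One of them has absolute value at least $\theta_t|\Delta g_t|$. Since $\varphi$ increases away from $0$ and $\varphi(s)\ge s^2/3$ on $[-1,1]$, the right side of (16) is at least $\theta_t(\Delta g_t)^2/12$. If $x_t\le e^3u$, the left side is $\lesssim\theta_t\Delta v_t$. ∎

Call round $t$ *central* if $|X_{t-1}|\le\varepsilon S$.

**Lemma C.2.** *We have*
$$x_t\lesssim\varepsilon,\qquad|\ln(x_t/u)|\lesssim1,\qquad\kappa_t|Y_{t-1}|\lesssim1,\qquad|x_{t+1}-x_t|\lesssim\kappa_t.$$
*In a central round, either $x_t\le e^3u\le\varepsilon/2$ or $x_t\ge2\varepsilon$.*

*Proof.* Write $f\approx f'$ if $|f-f'|\lesssim1/\theta_t$. Eliminating the normalizer between the weights of $B$ and $+$ gives
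$$\kappa_t^{-1}\ln(x_t/u)\approx Y_{t-1}-\mu_{t-1,B}.\tag{17}$$

The players' incurred losses cancel, so $W_{t-1}$ is the sum over both players of $\min_w\{\langle w,L_{t-1}\rangle+\psi_{t-1}(w)\}$. The column term is $\approx-|X_{t-1}|$. By (1), the row term is within $2$ of the value at $p_t$. By (11) and (17), that value is
$$\begin{aligned}&\approx(\varepsilon-x_t)Y_{t-1}+x_t\mu_{t-1,B}+\frac{x_t\ln(x_t/u)-x_t}{\kappa_t}\\&\approx\varepsilon\mu_{t-1,B}+\frac{\varepsilon\ln(x_t/u)-x_t}{\kappa_t}.\end{aligned}$$
Since $\kappa_t/(\varepsilon\theta_t)\ll1$, we obtain the energy balance
$$\left|\ln\frac{x_t}u-\frac{x_t}\varepsilon-\frac{\kappa_t}\varepsilon\Big(W_{t-1}-\varepsilon\mu_{t-1,B}+|X_{t-1}|\Big)\right|\le\frac12.\tag{18}$$

As $W_{t-1}\ge-2$ and $\kappa_t\mu_{t-1,B}\lesssim1$, this implies $x_t/\varepsilon-\ln(x_t/u)\lesssim1$. Together with $\ln(x_t/u)\le\Lambda$ and (17), it gives the first three bounds.

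In a central round, the bracket in (18) is at most $2\varepsilon S$. Since $\kappa_tS\le1/4$, we get $\ln(x_t/u)\le1+x_t/\varepsilon$, and the dichotomy follows.

For the fourth bound, write $p_{t+1,k}=p_{t,k}e^{\eta_{t,k}(\lambda-z_k)}$, where
$$z_k=2\ell_{t,k}-\ell_{t-1,k}+\Delta\mu_{t,k}+\ln(p_{t,k}/u_k)\,\Delta(1/\eta_{t,k}).$$
By (12), $|z_k|\lesssim1+\Delta\mu_{t,B}$ for every $k$. Normalization places $\lambda$ between the smallest and the largest $z_k$. The exponent for $B$ thus has absolute value $\lesssim\kappa_t(1+\Delta\mu_{t,B})\le\kappa_t+\Delta v_t$. This is $\ll1$ by Lemma C.1, because $|\Delta g_t|\le4\beta$. Hence
$$|x_{t+1}-x_t|\lesssim\kappa_tx_t(1+\Delta\mu_{t,B})\lesssim\kappa_t,$$
again by Lemma C.1. ∎

### C.3 The slow cycle

A *passage* is a maximal interval of central rounds in $\{1,\dots,T\}$. By Lemma C.2, $x_t$ moves by $\ll\varepsilon$ per round, so each passage is of one of two kinds:

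- In a *rising* passage, $x_t\le e^3u$ throughout, and $X$ increases by between $\varepsilon/2$ and $\varepsilon$ per round.
- In a *falling* passage, $x_t\ge2\varepsilon$ throughout, and $X$ decreases by between $\varepsilon$ and $1$ per round.

The first passage is rising, and the kinds alternate. Indeed, a rising passage leaves $[-\varepsilon S,\varepsilon S]$ at the top. Returning from above requires $x_{t-1}>\varepsilon$, and hence $x_t>\varepsilon/2$. Likewise, returning from below forces $x_t<2\varepsilon$.

An *epoch* consists of a passage and the noncentral rounds that follow it. Let $N$ be the number of epochs. Every epoch except possibly the last has at least $\varepsilon S$ rounds.

**Lemma C.3.** *Each epoch has $\lesssim S^2$ rounds. Over each epoch, $\sum\kappa_t\lesssim1$ and $\sum r_t\lesssim1/\varepsilon$.*

*Proof.* A passage has at most $4S+1$ rounds, and $\kappa_t\le1/S$. Its values of $X_{t-1}$ are at least $\varepsilon/2$ apart, so (15) bounds its sum of $r_t$ by $\lesssim1/\varepsilon$.

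In the noncentral part, $r_t\lesssim e^{-\varepsilon^2S}\lesssim S^{-2}\lesssim\kappa_t$. By (14), $y_t$ has constant sign there and $|y_t|\ge1/2$. Thus $Y$ moves monotonically, in steps of size at least $1/2$.

Lemma C.2 gives $|Y_{t-1}|\lesssim S^2$, which bounds the length of this part. It also gives $\kappa_t\lesssim1/(1+|Y_{t-1}|)$. The resulting harmonic sum is $\lesssim\ln S\lesssim1$. ∎

### C.4 The small rows return to balance

Put
$$\alpha_t=(1-x_t)\theta_t,\qquad\nu_t=\zeta_t\beta^2,\qquad\omega_t=\sqrt{\alpha_t\nu_t}\asymp\beta\sqrt{\theta_t}.$$
Since $\tilde M_1=0$, the value of $\nu_1$ plays no role, and we redefine $\nu_1=\nu_2$. We compare the oscillator (13) with the envelope
$$a_0=0,\qquad a_t=(1-\omega_t^2/4)\,a_{t-1}+br_t.$$

A block of $\lfloor\varepsilon S\rfloor$ rounds meets at most two epochs, so $\sum br_t\lesssim\varepsilon^2$ over it. Over the same block, $\sum\omega_t^2\gtrsim\beta^2\varepsilon S/\sqrt V=\varepsilon^{-5}$, so earlier contributions to $a_t$ are at least halved. Therefore
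$$a_t\lesssim\varepsilon^2.\tag{19}$$

**Lemma C.4.** *For $t\le T+1$, we have $|\tilde G_t|\lesssim a_{t-1}$ and $\beta|\tilde M_t|\lesssim\sqrt{\theta_t}\,a_{t-1}$. For $t\le T$,*
$$|g_t-br_t|\lesssim\omega_ta_{t-1},\qquad|m_t|\lesssim\theta_ta_{t-1},\qquad|\Delta m_t|\lesssim\theta_t\big(|g_{t-1}|+|g_{t-2}|+\omega_ta_{t-1}\big).$$

*Proof.* Let $Z_t=G_t+\mathrm i\sqrt{\nu_t/\alpha_t}\,M_t$. The roots of $\rho^2=(1-2\mathrm i\omega)\rho+\mathrm i\omega$ are
$$\rho_\pm(\omega)=\tfrac12\big(1\pm\sqrt{1-4\omega^2}\big)-\mathrm i\omega .$$
For small $\omega$, they satisfy $|\rho_+|\le1-\omega^2/2$, $|\rho_-|\le1/4$ and $|\rho_-'|\le2$. Put $U_t=Z_t-\rho_-(\omega_t)Z_{t-1}$, with $Z$ and $U$ zero at nonpositive times. We prove by induction that
$$|U_t|\le a_t,\qquad|Z_t|\le2a_t.\tag{20}$$

Assume (20) before round $t$, and note that $a_{s-1}\le2a_s$ for all $s$. The bounds on $\tilde G$ and $\tilde M$ follow up to round $t$. By (13), so do the bounds on $g-br$ and $m$. In particular, $|g_s|\lesssim b$ for $s\le t$.

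*The coefficients vary slowly.* By (12) and Lemmas C.1 and C.2, for $2\le s\le t$,
$$|\Delta x_s|+|\Delta\ln\theta_s|\lesssim\kappa_s+\theta_s^2b^2\ll\omega_s^2.$$
For the column player, Lemma A.1 gives
$$\Delta v_1^{\rm col}\le\varepsilon^2,\qquad\Delta v_s^{\rm col}\lesssim\beta^2(\Delta m_s)^2+(\Delta x_s)^2\quad(s\ge2).\tag{21}$$
Hence $|\Delta\ln\nu_s|\lesssim\beta^2\theta_s^2\varepsilon^4+\kappa_s^2\ll\omega_s^2$. For $s=2$ this holds by our choice of $\nu_1$.

*The dynamics are almost linear.* By (13), $g_t-br_t$ equals $\nu_t\tilde M_t$ and $m_t$ equals $-\alpha_t\tilde G_t$, each up to a relative error $\lesssim\theta_ta_{t-1}^2\ll\omega_t$. Combining this with the slow variation gives
$$Z_t=(1-2\mathrm i\omega_t)Z_{t-1}+\mathrm i\omega_tZ_{t-2}+br_t+E_t,\qquad|E_t|\ll\omega_t^2a_{t-1}.$$
Since $|\rho_-(\omega_t)-\rho_-(\omega_{t-1})|\ll\omega_t^2$ for $t\ge2$, this becomes
$$U_t=\rho_+(\omega_t)U_{t-1}+br_t+E_t',\qquad|E_t'|\le\omega_t^2a_{t-1}/4.$$
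Thus $|U_t|\le a_t$ and $|Z_t|\le a_t+a_{t-1}/2\le2a_t$. This proves (20), and with it all bounds but the last.

The bound on $\Delta m_t$ follows from (13), the identity $\Delta\tilde G_t=2g_{t-1}-g_{t-2}$, and the slow variation of $x_t$ and $\theta_t$. ∎

By definition, $\omega_t^2a_{t-1}/4=a_{t-1}-a_t+br_t$. For nonnegative nonincreasing $f_t$, summation by parts gives $\sum f_t\omega_t^2a_{t-1}\le4b\sum f_tr_t$. With (19) and Lemma C.4, this yields
$$\sum_{t\le T}f_t\big(g_t^2+\omega_t^2a_{t-1}^2\big)\lesssim\varepsilon^5\sum_{t\le T}f_tr_t.\tag{22}$$

**Lemma C.5.** *In the $n$th epoch, $1+v_{t-1}\gtrsim1+n\varepsilon^7$. Moreover, $N\lesssim1+\varepsilon^{-7}v_T$.*

*Proof.* Consider a rising passage that is not in the last epoch. It contains a round with $X_{t-1}\in[0,1]$, and there (14) gives $r_t\ge1/4$. By (15), $r_t\le1/8$ after $\lesssim1/\varepsilon$ further rounds of the same passage.

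Since $|g_t-br_t|\lesssim\beta\varepsilon^2\ll b$, the value of $g_t$ falls by at least $b/10$ over these rounds. By Cauchy–Schwarz and Lemma C.1, the clock gains $\gtrsim b^2\varepsilon=\varepsilon^7$. There are $\lfloor n/2\rfloor$ rising passages before epoch $n$. ∎

### C.5 Regularity persists

Lemmas C.2 and C.4 give $x_{T+1}\le1/4$, $|\tilde G_{T+1}|\le1$ and $\beta|\tilde M_{T+1}|\le1$. Two conditions remain.

**Lemma C.6.** $v_T^{\rm col}\le1$.

*Proof.* Sum (21), using Lemmas C.2 and C.4 and then (22) with $f_t=\theta_t^2$. This gives
$$v_T^{\rm col}\lesssim\varepsilon^2+\varepsilon^9\sum_t\theta_t^2r_t+\sum_t\kappa_t^2.$$
By Lemmas C.3 and C.5, and since $N\varepsilon^7\lesssim V$,
$$\sum_t\theta_t^2r_t\lesssim\frac1\varepsilon\sum_{n\le N}\frac1{1+n\varepsilon^7}\lesssim\varepsilon^{-8},\qquad\sum_t\kappa_t^2\lesssim\frac1S\sum_{n\le N}\frac1{\sqrt{1+n\varepsilon^7}}\lesssim\frac{\sqrt V}{S\varepsilon^7}=\varepsilon^3.$$
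Hence $v_T^{\rm col}\ll1$. ∎

**Lemma C.7.** $W_T\le\varepsilon(\mu_{T,B}+S)$.

*Proof.* The right side of (6) is nonnegative. For each player, $\Phi_{t-1}-\Phi_t$ is therefore at most (9) plus
$$\Phi(R_t-\mu_t,\eta_{t-1})-\Phi_t\le\sum_kd(w_k',u_k)\,\Delta(1/\eta_{t,k}),\tag{23}$$
where $w'$ is the maximizer in $\Phi(R_t-\mu_t,\eta_{t-1})$.

*The terms (9).* Use $\varphi(s)\le s^2$. For the row player, the choice $\lambda=\varepsilon y_{t-1}$ gives at most $\theta_tg_{t-1}^2+\kappa_t$. For the column player, the $q_t$-mean of $\ell_{t-1}$ gives at most its variance, which is $\lesssim r_t+\beta^2m_{t-1}^2$ by (15). By Lemma C.4 and (22), these terms total $\lesssim\sum_t(r_t+\kappa_t)$.

*The terms (23).* An action of scale $1$ has $d(w_k',u_k)\lesssim1$, so its contributions telescope to $\lesssim\sqrt V$.

For $B$, recall that $w_k'=p_{t,k}e^{\eta_{t-1,k}(\lambda-\delta_{t,k}-\Delta\mu_{t,k})}$. If $w_B'>x_t$, then one of the rows $\pm$ has lost weight, which forces $\lambda\le3$. In either case $w_B'\le2x_t$, and so $d(w_B',u)\lesssim x_t+u$. By (12), Lemma C.1 and (22), the total contribution of $B$ is
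$$\lesssim\sum_tx_t\Delta\mu_{t,B}+\frac u{\kappa_{T+1}}\lesssim\sum_t(r_t+\kappa_t)+\sqrt V.$$

Adding these bounds and using Lemmas C.3 and C.5,
$$W_T\lesssim\sqrt V+N/\varepsilon\lesssim\varepsilon^{10}S+\varepsilon^{-8}v_T.$$
On the other hand, (11) gives $\mu_{T,B}\gtrsim Sv_T/\sqrt V=\varepsilon^{-10}v_T$. Thus $W_T\ll\varepsilon(\mu_{T,B}+S)$. ∎

*Proof of Proposition 4.4.* Suppose that $v_t\le V$ for all $t$. By induction, every round is regular. Lemmas C.3 and C.5 then give $T\lesssim S^2(1+\varepsilon^{-7}V)$ for every $T$, a contradiction. ∎

## D Proofs of Theorems 4.2 and 1.2

### D.1 A unique saddle point

Let $J=\{(1,1),(-1,1),(0,-1)\}$. Obtain $A^\xi$ from (5) by subtracting $\xi\in(0,\varepsilon]$ from every entry of the columns outside $J$. All entries remain in $[-1,1]$.

Against a row strategy with coordinates $x,m$, the gains of the columns in $J$ are the inner products of $(\varepsilon-x,m)$ with
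$$(1,\beta),\qquad(-1,\beta),\qquad(0,b-\beta).$$
The origin lies in the interior of the triangle with these vertices. Hence the value is $0$, and the only optimal row strategy has $x=\varepsilon$ and $m=0$.

This strategy has full support, so $\sigma_{\rm real}=S$, and its best responses are exactly $J$. An optimal column strategy is therefore carried by $J$ and makes all three row losses zero. It must be the vector of barycentric coordinates of the origin, so the saddle point is unique.

On a finite horizon the dynamics are continuous in $\xi$, since the minimizer in (1) and the root of (2) are unique and lie in compact sets. By Proposition 4.4, the row clock in $A^\xi$ eventually exceeds $V$ if $\xi$ is small enough.

### D.2 From the clock to the gap

If $\bar p_t$ does not converge to $p_*$, uniqueness implies that the gap does not tend to zero, so $\mathcal G=\infty$. Otherwise the averages of $x_t$ tend to $\varepsilon>u$, so $x_{t+1}\ge u$ for infinitely many $t$.

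Take such a $t$ with $v_t>V$. Comparing the weights of $B$ and $\pm$ in round $t+1$ gives
$$L_{t,\pm}-L_{t,B}\ge\mu_{t,B}-\mu_{t,\pm}-\frac{\ln(1/u_\pm)}{\eta_{t,\pm}}-(S+1)\gtrsim S\sqrt{v_t},$$
by (11) and $\sqrt V\ge1/\varepsilon$. Since $\max_j\bar p_t^\top A^\xi e_j\ge0\ge p_*^\top A^\xi\bar q_t$,
$$t\cdot\operatorname{gap}(\bar p_t,\bar q_t)\ge\langle p_*,L_t\rangle-L_{t,B}\gtrsim S\sqrt V=\varepsilon^{10}S^2.$$
Thus $\mathcal G\ge\varepsilon^{11}S^2$, which proves Theorem 4.2 with $C=11c$.

By (10), Tuning 3 with uniform priors is $\Lambda$-admissible for $\Lambda=2\ln S$ and large $S$. The first part of Theorem 1.2 follows.

### D.3 Exact scales

Take $\xi\le1/S$, and add a row and a column, both called $*$ and both of scale $1/\xi$:
$$\begin{pmatrix}A^\xi&(-1,-1,-S)^\top\\\mathbf 1^\top&1/\xi\end{pmatrix}.$$
Every scale is now attained. The new actions are strictly suboptimal against the old saddle point, which therefore remains the unique one.

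Run Tuning 3 with uniform prior weights, $\pi=1/4$ for the rows and $\pi=1/7$ for the columns. Restricted to the old actions, these tunings do not depend on $\xi$, and they are $\Lambda$-admissible for $\Lambda=2\ln S$ and large $S$.

We claim that, as $\xi\to0$, the clocks and the weights of the old actions converge in every round to those of Example 4.3 under (6), with $\chi=4\pi\le1$. We argue by induction on $t$, including the assertion $w_{t,*}=O(\xi)$. Here the implied constants may depend on $t$ and $S$.

By the induction hypothesis, the past losses of $*$ are bounded and those of the old actions converge. Since $\gamma_*\to\infty$, we have $\eta_{t-1,*}/\xi\to1/4$ and $\eta_{t-1,*}\mu_{t-1,*}\to v_{t-1}/4$. The old actions bound the normalizer from above, so $w_{t,*}=O(\xi)$. Hence the normalizer and the old weights converge, and
$$w_{t,*}/\xi\to\pi e^{-v_{t-1}/4}.$$

The summand of $*$ in (8) consequently tends to
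$$4\pi e^{-v_{t-1}/4}\big(e^{-\Delta v_t/4}-1\big),$$
locally uniformly in $(\lambda,\Delta v_t)$. The sum in (8) is convex in $\lambda$ and its limit is coercive, so its minimum converges. The limiting clock equation is (6) with $\chi=4\pi$. Its root is unique and all roots lie in $[0,1]$, so $\Delta v_t$ converges. This proves the claim.

By Proposition 4.4, the row clock in the $4\times7$ game eventually exceeds $V$ for small enough $\xi$. The argument of Section D.2 applies unchanged and gives the second part of Theorem 1.2. ∎
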